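# A Short Proof of the Tractability of the (Not So Many) Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Marzouk, Bassan, Katz and de la Higuera showed that four SHAP variants (local and global, Interventional and Baseline) are computable in polynomial time for weighted automata under hidden Markov models. We give a self-contained proof of about one page. Swapping the explained input with the baseline shows that one of the four values is identically zero, and that the other three are, up to sign, instances of a single value. A Pólya urn then writes that value as the difference of the model's expected outputs under two hidden Markov models. The forward algorithm computes both. The first two steps assume nothing about the model. Hence, under hidden Markov models, local Interventional SHAP is exactly as hard as expected prediction for every efficiently evaluable model class.

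**Table 1.** The four problems of the main theorem, and what each becomes in this note.

| Problem | Auxiliary automata in the original proof | In this note |
|---|---|---|
| `LOC-I-SHAP` | $A_{w,i},\ T_w,\ T_{w,i}$ | $\mathbb E_{D^+}f-\mathbb E_{D^-}f$ |
| `LOC-B-SHAP` | the same, and one for the baseline | the one-state case of the first row |
| `GLO-I-SHAP` | $A_{i,n},\ T,\ T_i$ | $0$ |
| `GLO-B-SHAP` | the same, and one for the baseline | minus the first row, at the baseline |

A SHAP value (Lundberg and Lee, 2017) is a sum over exponentially many coalitions, so exact computation needs structure in both the model and the data distribution. Van den Broeck et al. (2022) and Arenas et al. (2023) found such structure for independent features, and Marzouk and de la Higuera (2024) for Markov chains. Marzouk et al. (2025a) then treated weighted automata (WAs) under hidden Markov models (HMMs). Their Theorem 1, the subject of this note, also yields algorithms for trees and linear models.

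Its proof builds a calculus of automata over up to four alphabets, with sum, projection and Kronecker product operations, and applies it to six auxiliary automata. Marzouk et al. (2025b) recast the local case as the contraction of a coalition-weight tensor and a family of routing tensors with the model and the distribution. Another approach starts from a game already in factorized form and extracts Shapley values by interpolation (Heidari et al., 2026) or quadrature (Mohammadi et al., 2026). To use it here, one must first construct that factorization, for the global games as well as the local ones.

This note avoids these constructions by simplifying the SHAP values before looking at the model.

**Our contributions.**

- In Section 2.1 we prove the theorem in full, with an explicit operation count and a bound on bit lengths.
- In Section 2.2 we recover its extension to decision trees, regression tree ensembles and linear models.
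- In Section 3 we show that the same argument relates SHAP to expected prediction for general model classes.

### Key Takeaways

1. **The global variants need no algorithm of their own.** One is zero, and the other is a local value with its sign changed.
2. **The coalition can be absorbed into the distribution.** An urn draws a Shapley-weighted coalition from left to right while remembering one integer. The masked input is therefore itself the output of an HMM.
3. **The model enters only through its mean.** No representation of the coalition game is built, and nothing is interpolated or integrated.

The complete proof of the main theorem is in the main text. The two extensions are proved in the appendix, where the classical ingredients are also credited.

## 1 Background

Inputs are words of length $n$ over a finite alphabet $\Sigma$, and $[n]=\{1,\dots,n\}$. We let the parameters of models and distributions depend on the position, which costs nothing and includes the stationary case.

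### 1.1 Model Types

**Definition 1.** A *WA* of size $d$ consists of vectors $\alpha,\beta\in\mathbb R^d$ and matrices $A_{j,\sigma}\in\mathbb R^{d\times d}$ for $j\in[n]$, $\sigma\in\Sigma$. It computes
$$f(y)=\alpha^{\top}A_{1,y_1}\cdots A_{n,y_n}\,\beta .$$

### 1.2 Distributions

**Definition 2.** An *HMM* $D$ with $m$ states starts in a state drawn from a distribution $\mu$ on $[m]$ and makes $n$ *moves*. At position $j$, from state $q$, it emits $\sigma$ and enters $q'$ with probability $P_j(q;\sigma,q')$, regardless of the earlier moves. We also write $D$ for the law of the emitted word.

An HMM with transition matrix $T$ and emission matrix $O$ is the case $P_j(q;\sigma,q')=O[q,\sigma]\,T[q,q']$. These numbers are also the entries of its usual encoding as a WA. A fixed word $z$ is a one-state HMM that emits $z_j$ at position $j$.

### 1.3 The (Many) Shapley Values

Fix a function $f:\Sigma^n\to\mathbb R$ and a feature $i\in[n]$. Let $h_S(x,z)$ be the word that agrees with $x$ on $S$ and with $z$ elsewhere. For $S\subseteq[n]\setminus\{i\}$, put
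$$W(S)=\frac{|S|!\,(n-1-|S|)!}{n!}.$$

**Local Shapley values.** The Baseline value of an input $x$ against a baseline $z$ is
$$\phi_B(x,z)=\sum_{S\subseteq[n]\setminus\{i\}}W(S)\,\bigl[f(h_{S\cup\{i\}}(x,z))-f(h_S(x,z))\bigr]. \tag{1}$$
The Interventional value averages each term over $z\sim D$, so
$$\phi_I(x,D)=\mathbb E_{z\sim D}\,\phi_B(x,z). \tag{2}$$

**Global Shapley values.** As in Marzouk et al. (2025a), these average the local values over the data distribution:
$$\Phi_B(D,z)=\mathbb E_{x\sim D}\,\phi_B(x,z),\qquad \Phi_I(D)=\mathbb E_{x\sim D}\,\phi_I(x,D). \tag{3}$$

**SHAP as a computational problem.** The problems `LOC-B-SHAP`, `LOC-I-SHAP`, `GLO-B-SHAP` and `GLO-I-SHAP` ask for the exact values of $\phi_B$, $\phi_I$, $\Phi_B$ and $\Phi_I$, respectively. Operation counts hold for real parameters. For running times, parameters are rationals written in binary.

## 2 Positive Complexity Results

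### 2.1 Tractability for WAs

**Theorem 1** (Marzouk et al., 2025a, Theorem 1). *The problems* `LOC-I-SHAP(WA,HMM)`, `GLO-I-SHAP(WA,HMM)`, `LOC-B-SHAP(WA)` *and* `GLO-B-SHAP(WA,HMM)` *are solvable in time polynomial in $n$, $|\Sigma|$ and the sizes of the WA and the HMM.*

We use three lemmas. The first two hold for every function $f$.

**Lemma 1 (Swap).** $\ \Phi_B(D,z)=-\phi_I(z,D)$ *and* $\Phi_I(D)=0$.

*Proof.* Pair each $S$ in (1) with its complement $R$ in $[n]\setminus\{i\}$. Then
$$W(S)=W(R),\qquad h_{S\cup\{i\}}(x,z)=h_R(z,x),\qquad h_S(x,z)=h_{R\cup\{i\}}(z,x).$$
Hence $\phi_B(x,z)=-\phi_B(z,x)$. Averaging over $x\sim D$ gives the first claim. Averaging again over $z\sim D$ gives $\Phi_I(D)=-\Phi_I(D)$. ∎

**Lemma 2 (Urn).** *Given $x$, $i$ and an HMM $D$ with $m$ states, one can construct in polynomial time HMMs $D^+$ and $D^-$ with $mn$ states such that*
$$\phi_I(x,D)=\mathbb E_{D^+}f-\mathbb E_{D^-}f .$$

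*Proof.* Put one red and one blue ball in an urn. At each position $j\ne i$, from left to right, draw a ball uniformly and return it with a new ball of the same colour. The probability that the red draws occur exactly at the positions in $S$ is a product of $n-1$ fractions. The red draws contribute the numerators $1,\dots,|S|$, the blue draws contribute $1,\dots,n-1-|S|$, and the denominators are $2,\dots,n$. So this probability is $W(S)$.

Run $D$ alongside the urn, independently, and call its word $z$. At position $j\neq i$, output $x_j$ if the draw is red and $z_j$ if it is blue. At position $i$, let $D^+$ output $x_i$ and let $D^-$ output $z_i$. The two output words are $h_{S\cup\{i\}}(x,z)$ and $h_S(x,z)$, so (1) and (2) give the identity.

Both processes are HMMs on the states $(q,r)$, where $q$ is the state of $D$ and $r\in[n]$ is the number of red balls, initially $1$. Indeed, the number $N_j$ of balls before the draw at $j$ is not random: it is $j+1$ for $j<i$ and $j$ for $j>i$. Thus a move of $D$ with probability $p=P_j(q;\sigma,q')$ becomes the two moves
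$$(q,r)\xrightarrow{\ x_j\ }(q',r+1)\ \text{ with probability }p\,\frac r{N_j},\qquad (q,r)\xrightarrow{\ \sigma\ }(q',r)\ \text{ with probability }p\Bigl(1-\frac r{N_j}\Bigr).$$
At $j=i$ it becomes one move $(q,r)\to(q',r)$ with probability $p$, emitting $x_i$ in $D^+$ and $\sigma$ in $D^-$. Probabilities of identical moves are added, and a state that cannot occur at a position is given one arbitrary move there. ∎

**Lemma 3 (Forward algorithm).** *For a WA $f$ of size $d$ and an HMM $D$, the mean $\mathbb E_Df$ is computable with $O(d^2)$ arithmetic operations for each move available at each position.*

*Proof.* Let $y$ be the emitted word and $q_j$ the state after $j$ moves. Define the row vectors
$$u_j(q)=\mathbb E\bigl[\mathbf 1\{q_j=q\}\;\alpha^\top A_{1,y_1}\cdots A_{j,y_j}\bigr].$$
Given $q_{j-1}$, the $j$-th move is independent of $y_1,\dots,y_{j-1}$. Therefore
$$u_0(q)=\mu(q)\,\alpha^\top,\qquad u_j(q')=\sum_{q,\sigma}P_j(q;\sigma,q')\,u_{j-1}(q)\,A_{j,\sigma},\qquad \mathbb E_Df=\sum_q u_n(q)\,\beta .$$
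Each move costs one vector–matrix product. ∎

*Proof of Theorem 1.* By Lemma 1, and because a fixed baseline is a one-state HMM, it suffices to compute $\phi_I(x,D)$. Apply Lemma 3 to the two HMMs of Lemma 2. Each has at most $2|\Sigma|m^2n$ moves per position, so the total is $O(|\Sigma|\,m^2n^2d^2)$ arithmetic operations.

For bit lengths, let $L$ be the product of the denominators of the input parameters, and let $a\ge1$ bound their absolute values. All parameters of $f$ and $D^\pm$ are integer multiples of $1/(L\,n!)$. Every number in the recursion is a sum of products of at most $2n+3$ of them, so its denominator divides $(L\,n!)^{2n+3}$. Since probabilities sum to one, its absolute value is at most $(ad)^{n+2}$. All numbers therefore have polynomially many bits. ∎

### 2.2 Tractability for Other ML Models

Marzouk et al. (2025a) also consider empirical distributions (`EMP`) and position-dependent HMMs that emit the features in a permuted order ($\overrightarrow{\texttt{HMM}}$).

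**Theorem 2** (Marzouk et al., 2025a, Theorem 2). *All four problems are solvable in polynomial time for decision trees, regression tree ensembles and linear regression models over finite feature domains, under both* `EMP` *and* $\overrightarrow{\texttt{HMM}}$.

Each of these models is a WA with diagonal matrices, in any order of the features. Appendix C gives the details.

## 3 Generalized Complexity Relations of SHAP Variants

Lemmas 1 and 2 have consequences beyond automata. For a model class $\mathcal M$, let `MEAN`$(\mathcal M)$ be the problem of computing $\mathbb E_Df$ from $f\in\mathcal M$, an HMM $D$, and the length $n$ in unary.

**Proposition 1.** *Suppose that models in $\mathcal M$ can be evaluated in polynomial time. Then* `LOC-I-SHAP`$(\mathcal M,\texttt{HMM})$, `GLO-B-SHAP`$(\mathcal M,\texttt{HMM})$ *and* `MEAN`$(\mathcal M)$ *are equivalent under polynomial-time Turing reductions. One SHAP value takes two calls to* `MEAN`*. The same holds if all HMMs must be given in the stationary form $\langle\mu,T,O\rangle$.*

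The proof is in Appendix D. Van den Broeck et al. (2022) obtained the analogous equivalence between local SHAP and expectation for independent features, by interpolating a linear number of expectations. Two suffice here because an HMM can store the urn.

## Conclusion

The tractability of these four SHAP variants rests on an antisymmetry and on the closure of HMMs under Shapley masking. What remains after these two observations is the mean of a matrix product along a Markov chain. It would be interesting to know which other tractable distribution families have the same closure property.

# Appendix

Appendix A discusses scope, and Appendix B credits the ingredients. Appendices C and D prove Theorem 2 and Proposition 1.

## A Limitations and Future Work

We do not revisit the hardness results of Marzouk et al. (2025a) or the parallel algorithms of Marzouk et al. (2025b).

The identity $\Phi_I=0$ concerns the signed average (3), with one distribution for both input and baseline, exactly as in the original theorem. It says nothing about mean absolute SHAP values.

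If $x$ is instead drawn from a second HMM with $m'$ states, the signed average need not vanish, but it remains tractable. In Lemma 2, run the second HMM independently to supply the symbols $x_j$, and add its state to $(q,r)$. The resulting $D^\pm$ have $mm'n$ states.

## B Extended Related Work

**Classical ingredients.** None of the individual tools is new.

- The complementation in Lemma 1 is the self-duality of the Shapley value. The same pairing appears in paired sampling (Covert and Lee, 2021). We regard the centring of SHAP values as folklore and claim no priority for it.
- Equation (2) is the random-baseline view of Sundararajan and Najmi (2020).
- The urn is that of Eggenberger and Pólya (1923). Its law is well known to be a uniform mixture of independent coin flips, the mixture behind Owen's (1972) integral formula.
- Kolpaczki et al. (2024) split a Shapley value into two expectations for the purpose of sampling.
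- Lemma 3 is the forward algorithm (Rabiner and Juang, 1986) with vector-valued entries, an elementary form of the product construction for automata.

**The complexity of SHAP.** Shapley values of games in tensor-train form were computed by Ballester-Ripoll (2022). The proofs closest to ours are those of Marzouk et al. (2025a, 2025b). They encode the Shapley weights in a separate automaton or tensor, which routing devices then connect to the model and the data. Our count of red balls plays the role of their record of the coalition size.

What this note adds is that the count can drive a stochastic process, so that weights, routing and data together form one ordinary HMM. It also shows that the swap removes the global half of the theorem. We have not found this proof in the literature.

## C From Sequential Models to Non-Sequential Models (Proof of Theorem 2)

Let $\Sigma$ be the union of the feature domains. Each of the three models is a sum of products
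$$f(y)=\sum_{\ell=1}^d c_\ell\prod_{j=1}^n g_{\ell,j}(y_j), \tag{4}$$
a standard form also used by Mohammadi et al. (2026):

- A decision tree has one term for each leaf $\ell$. Here $c_\ell$ is the leaf's label, and $g_{\ell,j}(\sigma)$ indicates that $\sigma$ passes every test of feature $j$ on the path to $\ell$.
- A regression ensemble is a weighted sum of trees, so it has one term for each leaf of each tree.
- A linear model $b+\sum_jw_j(y_j)$ has $n+1$ terms, each with at most one non-constant factor.

Values of $g_{\ell,j}$ outside the domain of feature $j$ play no role and may be set to zero. Then (4) is the WA with
$$\alpha=(c_1,\dots,c_d)^\top,\qquad A_{j,\sigma}=\operatorname{diag}\bigl(g_{1,j}(\sigma),\dots,g_{d,j}(\sigma)\bigr),\qquad \beta=(1,\dots,1)^\top .$$

For a distribution in $\overrightarrow{\texttt{HMM}}$, renumber the features in the order of emission. This preserves the form (4) and the SHAP value of each feature, and the distribution now satisfies Definition 2.

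An empirical distribution is an HMM with one state for each data row. It starts in a uniformly random state, stays there, and emits the $j$-th entry of that row at position $j$.

Theorem 1 was proved for position-dependent parameters, so it applies in every case. ∎

## D Generalized Complexity Relations of SHAP Variants (Proof of Proposition 1)

Lemma 1 makes the two SHAP problems equivalent, and Lemma 2 reduces them to two calls to `MEAN`.

For the converse, recall that the Shapley values of any game $v$ on $[n]$ sum to $v([n])-v(\varnothing)$ (Shapley, 1953). Fix any word $x$ and take $v(S)=\mathbb E_{z\sim D}f(h_S(x,z))$. The $n$ local Interventional values of $x$ then sum to $f(x)-\mathbb E_Df$, which determines $\mathbb E_Df$.

For the last claim, it suffices to convert an HMM of Definition 2 to stationary form. Use the $n|\Sigma|m$ states $(j,\sigma,q)$, meaning that the $j$-th move emits $\sigma$ and enters $q$.

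- The state $(j,\sigma,q)$ emits $\sigma$ with probability one.
- The initial state is $(1,\sigma,q')$ with probability $\sum_q\mu(q)P_1(q;\sigma,q')$.
- For $j<n$, the chain passes from $(j,\sigma,q)$ to $(j+1,\sigma',q')$ with probability $P_{j+1}(q;\sigma',q')$. States with $j=n$ are absorbing.

The first $n$ states of this chain record the $n$ moves of the original HMM, so its first $n$ symbols have the required law. ∎
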